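# The Price of an Unknown Aspiration Level in Robust Bayesian Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantees of robust Bayesian satisficing assume an aspiration level that is attainable under the reference distribution. We determine the cost of dropping this assumption. First, any learner that keeps the known $\tilde O(\sqrt T)$ guarantee has $\tilde\Omega(T)$ lenient regret on some instance, although one action there misses the aspiration level by only $\tilde O(T^{-1/2})$ in every context. We then restore feasibility by tying the level to the unknown optimal value, either through a cap or as a percentage. Up to logarithmic factors, we characterize all achievable regret guarantees as functions of the total distribution shift. The characterization covers unstructured and Matérn rewards and every overlap constant $C\in[2,\infty]$. One algorithm with a single parameter attains the whole frontier. The cap and the percentage have different exponents in $C$, and the cap is the only monotone 1-Lipschitz rule with the better one.

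## 1 Introduction

*Robust satisficing* (RS) [2] looks for the action whose reward falls below an aspiration level $\tau$ as slowly as possible as the context distribution moves away from a reference. Saday, Yıldırım and Tekin [1] brought this objective to Bayesian optimization. In contrast with distributionally robust methods [3], their algorithm RoBOS needs no bound on the shift. Its RS regret is $\tilde O(\gamma_T\sqrt T)$ however large the shift is, where $\gamma_T$ is the maximum information gain.

This guarantee rests on Assumption 1 of [1]: $\tau$ must not exceed $Z_t$, the best expected reward under the reference distribution. The extension to adversarial perturbations [4] makes the corresponding assumption. But $Z_t$ depends on the unknown reward function. Two remedies are mentioned in [1]. One keeps the level below a lower confidence bound on $Z_t$, which lets the learner set its own benchmark. The other takes a percentage of $Z_t$, and no regret bound is given for it. We ask how much of the guarantee survives when the benchmark is tied to the true $Z_t$.

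Earlier lower bounds for satisficing address other questions, such as the perturbation term in lenient regret [4] and nonstationary rewards [5]. The closest work is on *bandits with cost subsidy*. Sinha et al. [6] prove a $\tilde\Theta(K^{1/3}T^{2/3})$ rate for playing the cheapest of $K$ arms whose mean is within a fixed fraction of the best. Related upper bounds are known for lexicographic objectives [7, 8]. Our simplest hard instance uses the idea of [6] that a threshold may be learnable only through expensive actions. Regret frontiers have also been studied across arms [9] and against estimation accuracy [10, 11].

Three features separate our problem from these. The cost of an action is created by a shift that the learner cannot observe. The benchmark contains an unknown fragility, which moves with the threshold. Finally, the threshold is defined under a distribution from which the learner does not sample.

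**Contributions.**

- We show that the guarantees of [1] cannot be made stable under small violations of feasibility, by any algorithm (Theorem 2).
- We give an algorithm, RoBOS-RA, for aspiration levels that depend on $Z_t$ (Theorem 3).
- We prove that, for the cap and the percentage, every learner is dominated up to logarithmic factors by one instance of RoBOS-RA, simultaneously at all amounts of shift (Theorem 4).
- We deduce the minimax rates in Table 1, their Matérn counterparts, and the price of not knowing the shift (Corollaries 1 and 2).

**Table 1:** Minimax RS regret up to logarithmic factors, with $K$ actions, total shift $E\le T$ and overlap constant $C$.

| Level | $C=O(1)$ | General $C$ | $C=\infty$ |
|---|---|---|---|
| Cap | $\sqrt{KT}+(KTE)^{1/3}$ | $\sqrt{KT}+(KTE)^{1/3}+\min\{E,(CKE)^{1/2}\}$ | $\sqrt{KT}+E$ |
| Percentage | $\sqrt{KT}+(KTE)^{1/3}$ | $\sqrt{KT}+(KTE)^{1/3}+\min\{E,(CKE^2)^{1/3}\}$ | $\sqrt{KT}+E$ |

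**Organization.** Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the bounds. Section 5 discusses limitations. The appendix contains complete proofs.

## 2 Problem definition

We use the protocol of [1]. An unknown function $f$ is defined on a finite action set $\mathcal X$ and a context set $\mathcal C$ of size $n\ge3$. Write $f_x=f(x,\cdot)\in\mathbb R^n$. The horizon is $T\ge64$.

In round $t$, the environment picks a reference distribution $w_t$ and a true distribution $w_t^*$ on $\mathcal C$, possibly depending on the past. It reveals only $w_t$. The learner, which may randomize, picks $x_t$. It then observes $c_t\sim w_t^*$ and $y_t=f(x_t,c_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians.

The shift is the maximum mean discrepancy $\epsilon_t=\|w_t^*-w_t\|_M$, where $\|u\|_M^2=u^{\mathsf T}Mu$ and the context kernel matrix $M$ is positive definite. Fix $D\ge1$ such that $D^{-1}\|u\|_1\le\|u\|_M\le D\|u\|_1$ for all $u$.

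**Optimization objective.** Let $Z_t=\max_x\langle w_t,f_x\rangle$. An *aspiration rule* is a known nondecreasing 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(z)\le z$. The aspiration level is $\tau_t=\varphi(Z_t)$. The main examples are:

- the *cap* $\varphi(z)=\min\{\tau,z\}$, with $\tau\in(-\infty,\infty]$;
- the *percentage* $\varphi(z)=\min\{\rho z,z\}$, with $\rho\in(0,1)$.

We call percentages, and caps with $\tau>0$, the *standard rules*.

For $g\in\mathbb R^n$ and $k\ge0$, the level that $g$ guarantees at fragility $k$ is
$$L_t(g,k)=\min_w\{\langle w,g\rangle+k\|w-w_t\|_M\},$$
where $w$ ranges over distributions on $\mathcal C$. This function is continuous and nondecreasing in $g$ and $k$. Moreover,
$$L_t(g,k)\le\langle w_t,g\rangle,\quad\text{with equality if }k\ge D\|g\|_\infty. \tag{1}$$
The optimal fragility of [1, 2] is $\kappa_t=\min\{k\ge0:\max_xL_t(f_x,k)\ge\tau_t\}$.

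**Regret measures.** The RS regret is
$$R_T=\sum_{t=1}^T\big(\tau_t-\kappa_t\epsilon_t-\langle w_t^*,f_{x_t}\rangle\big)^+.$$
For a cap, this equals the RS regret of [1] whenever their Assumption 1 holds. The *lenient regret at level $\tau$* is $\sum_t(\tau-\langle w_t^*,f_{x_t}\rangle)^+$.

An environment has *overlap $C$* if $w_t\le Cw_t^*$ coordinatewise in every round. We fix $C\in[2,\infty]$, where $C=\infty$ imposes no restriction. The *regret profile* of a learner is
$$\mathcal R(E)=\sup\mathbb E R_T,\qquad E\ge 0.$$
The supremum is over $f$ in the class $\mathcal F$ below and over environments with overlap $C$ and $\sum_t\epsilon_t\le E$.

**Regularity assumptions.** Let $\mathcal F=\{f:\max_c\|f(\cdot,c)\|\le B\}$. We treat two models, each summarized by a pair $(A,p)$.

- **(U)** There are $K$ actions, $4\le K\le T$, and $\|\cdot\|$ is the supremum norm. Here $(A,p)=(K,2)$.
- **(M)** The set $\mathcal X\subset[0,1]^d$ contains the grid $\{0,1/T,\dots,1\}^d$, and $\|\cdot\|$ is the RKHS norm of a unit-variance Matérn-$\nu$ kernel. Here $(A,p)=(1,2+d/\nu)$.

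In both models $|f|\le B$, so $\kappa_t\le DB$ by (1). In (M), the norm defining $\mathcal F$ is equivalent to the product-kernel norm of [1]. On a fixed finite action set, the RKHS ball of any strictly positive definite kernel lies between two classes of type (U).

Constants hidden in $\lesssim$ and $\gtrsim$ may depend on $M$, $B$, $\varphi$ and the Matérn kernel. They do not depend on $T,K,E,C$ or the learner. Tildes hide powers of $\log T$.

**Confidence intervals.** A *$(\Gamma,p)$-band*, with $\Gamma\ge1$ and $p\ge2$, consists of functions $-B\le\mathrm{lcb}_t\le\mathrm{ucb}_t\le B$ computed before round $t$, with two properties:

1. With probability at least $1-1/T$, we have $\mathrm{lcb}_t\le f\le\mathrm{ucb}_t$ for all $t\le T$.
2. The widths $W_t=\mathrm{ucb}_t-\mathrm{lcb}_t$ always satisfy $\sum_tW_t(x_t,c_t)^p\le\Gamma$.

For a general kernel, the clipped GP intervals of [1] form a band with $p=2$ and $\Gamma=\tilde O(1+\gamma_T^2)$. Our two models admit sharper bands.

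**Lemma 1.** *In models (U) and (M) there is a $(\Gamma,p)$-band with $\Gamma=\tilde O(A)$.*

## 3 RoBOS-RA for unknown aspiration levels

RoBOS plays the action of least optimistic fragility. We apply that rule to a pessimistic aspiration level and then add a *random allowance* to the fragility. The probability of an allowance is inversely proportional to its size, in the spirit of inverse-gap weighting [12]. Write $\mathrm{ucb}_x^t=\mathrm{ucb}_t(x,\cdot)$ and $\mathrm{lcb}_x^t=\mathrm{lcb}_t(x,\cdot)$.

> **Algorithm 1: RoBOS-RA**
>
> Inputs: a rule $\varphi$, a band, and $q\in[1/T,1]$.
>
> Set $J=\lceil\log_2(1/q)\rceil$. For $j=0,\dots,J$, set $s_j=DB\,2^{j-J}$ and $\pi_j=2^{-j}/\sum_{i=0}^J2^{-i}$.
>
> For $t=1,\dots,T$:
> 1. Observe $w_t$. Compute $\underline Z_t=\max_x\langle w_t,\mathrm{lcb}_x^t\rangle$ and $\underline\tau_t=\varphi(\underline Z_t)$.
> 2. Compute $\hat\kappa_t=\min\{k\ge0:\max_xL_t(\mathrm{ucb}_x^t,k)\ge\underline\tau_t\}$.
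> 3. For each $j$, choose $x_{t,j}\in\arg\max_xL_t(\mathrm{ucb}_x^t,\hat\kappa_t+s_j)$.
> 4. Draw $j_t\sim\pi$ and play $x_t=x_{t,j_t}$.
> 5. Observe $(c_t,y_t)$ and update the band.

By (1), step 2 is feasible and $x_{t,J}$ maximizes $\langle w_t,\mathrm{ucb}_x^t\rangle$. The largest allowance therefore explores $Z_t$ directly, with probability of order $q$. The intermediate allowances give the better rate for caps.

## 4 Regret analysis

We begin in the original setting of [1], with a fixed level $\tau$. Let $H\ge1$ be the constant of Lemma 5, which depends only on the model. In (U), $H=2$.

**Theorem 2.** *Let $H|\tau|<B$ and $b=\min\{1,(B-H|\tau|)/(6H)\}$. Let $T(A/T)^{1/p}\le U\le bT/16$. Suppose a learner has expected lenient regret at most $U$ at level $\tau$ whenever $f\in\mathcal F$, there is no shift, and $\tau\le Z_t$ for all $t$. Then there are $f\in\mathcal F$ and a fixed reference distribution such that:*

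1. *Some action has reward $\tau-4U/T$ in every context.*
2. *For every $E\in[D,T]$, some deterministic sequence $(w_t^*)$ with overlap 2 and total shift at most $E$ forces expected lenient regret $\gtrsim E\,AT^{p-1}/U^p$, even at the lower level $\tau-4U/T$.*

*Proof Sketch:* A safe action and many fragile actions all fall just short of $\tau$ under the reference. The learner must keep testing whether some fragile action reaches $\tau$. Shifts with random signs penalize these tests without changing the law of the observations. ∎

For fixed $K$, RoBOS has $U=\tilde O(\sqrt T)$. Taking $E=T$ shows that RoBOS, and every other learner with this guarantee, can incur $\tilde\Omega(T)$ lenient regret while a fixed action incurs $\tilde O(\sqrt T)$.

We now determine what can be achieved. Set $p_\varphi=p-1$ if $\varphi$ is a cap, and $p_\varphi=p$ otherwise. Define
$$\Phi_q(E;A)=qE+T\min\Big\{1,\Big(\frac{A}{qT}\Big)^{1/p}\Big\}+E\min\Big\{1,\Big(\frac{CA}{qE}\Big)^{1/p_\varphi}\Big\},$$
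where the last term is zero at $E=0$. The three terms pay for exploring fragile actions, for estimating the level, and for contexts that the true distributions undersample.

**Theorem 3.** *For every aspiration rule and every $(\Gamma,p)$-band, RoBOS-RA satisfies*
$$\mathcal R(E)\lesssim\log(2/q)\,\Phi_q(E;\Gamma)$$
*for all $E$ and $C$. In models (U) and (M), this is $\tilde O(\Phi_q(E;A))$.*

*Proof Sketch:* The allowances cost $O(q\log(2/q))$ per unit of shift. The remaining new term is the underestimate of $\tau_t$. For a cap, we bound it by the confidence width of $x_{t,i}$, where $s_i\approx\kappa_t-\hat\kappa_t$. If that action is rarely played, then $\kappa_t-\hat\kappa_t$ is large and the benchmark is correspondingly lower. This compensation changes $p$ to $p-1$. ∎

Our main result shows that no other shape of guarantee is possible.

**Theorem 4.** *For every aspiration rule there is $B_0\ge0$ such that, if $B>B_0$, every learner satisfies at least one of the following:*

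*(a) $\mathcal R(E)\gtrsim E$ for all $E\in[D,T]$.*

*(b) There is $q\in[1/T,1]$ such that $\mathcal R(E)\gtrsim\Phi_q(E;A)$ for all $E\in[0,T]$.*

*For a standard rule, (b) holds for every $B>0$ and every learner.*

*Proof Sketch:* Take $q$ proportional to the learner's smallest regret per unit of shift. Undetectable shifts turn $q$ into a limit on its exploration. We then construct alternatives that it cannot detect within this limit. For the overlap term, the alternative must raise $\tau_t$ by more than it raises $\kappa_t\epsilon_t$. This calls for a mildly fragile action that just meets the new level. Under a cap, that action also determines $Z_t$, so information is cheap. Under any other rule, a separate and very fragile action can determine $Z_t$. ∎

Optimizing over $q$ gives the minimax rate, for learners that may know $E$ and $C$.

**Corollary 1.** *For a standard rule and $E\in[0,T]$, the infimum of $\mathcal R(E)$ over all learners is*
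$$\tilde\Theta\Big(T\Big(\frac AT\Big)^{1/p}+T\Big(\frac{AE}{T^2}\Big)^{1/(p+1)}+E\min\Big\{1,\Big(\frac{CA}{E}\Big)^{1/(p_\varphi+1)}\Big\}\Big).$$

Model (U) gives Table 1. For example, with fixed $K$, $E=T$ and $C=T^{1/3}$, the cap has rate $T^{2/3}$ and the percentage has rate $T^{7/9}$. In model (M) with bounded $C$, the rate rises from $T^{(\nu+d)/(2\nu+d)}$ at $E=0$ to $T^{(2\nu+d)/(3\nu+d)}$ at $E=T$. Without overlap, the regret is linear in $E$, so the shift independence proved in [1] is lost entirely.

A learner that does not know $E$ pays a further price.

**Corollary 2.** *Under the conditions of Theorem 4, if $\mathcal R(0)\le U$, then*
$$\mathcal R(E)\gtrsim E\min\{1,AT^{p-1}/U^p\}\quad\text{for all }E\in[D,T].$$

In particular, a learner that is minimax optimal without shift has RS regret $\tilde\Omega(E)$, even at $C=2$.

## 5 Conclusion, limitations, and future research

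The feasibility assumption is what allows robust Bayesian satisficing to attain the usual bandit rates with no knowledge of the shift. Once the aspiration level must be learned, the learner has to choose an exploration rate $q$. That choice plays a role similar to the ambiguity radius that RS was designed to avoid.

Our bounds hold in expectation, match up to logarithmic factors, and treat the context set as fixed. For nonstandard rules, we do not describe the profiles in case (a) of Theorem 4 any further. Sharp dependence on the context kernel, instance-dependent bounds, and the range $1<C<2$ are left open. We report no experiments.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

At each $(x,c)$, we intersect $[-B,B]$ with the intervals below. An empty intersection is replaced by $\{0\}$.

**Model (U).** For a pair sampled $N\ge1$ times, use its sample mean plus or minus $\sqrt{2\log(2nKT^2)/N}$. A union bound over pairs and $N\le T$ gives failure probability at most $1/T$. Summing the squared widths over $N$ and over pairs gives $\Gamma\lesssim K\log^2T$.

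**Model (M).** We combine local polynomial regression, as in [13], with storing only informative samples, as in [14].

Each $f(\cdot,c)$ extends to a function $g$ on $\mathbb R^d$ with $\int|\hat g(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega\lesssim1$. Let $k=\lfloor\nu\rfloor+1$ and $h\le1$. The Cauchy–Schwarz inequality gives
$$\int_{|\omega|>1/h}|\hat g|\lesssim h^\nu,\qquad\int_{|\omega|\le1/h}|\omega|^k|\hat g|\lesssim h^{\nu-k}.$$
Apply Taylor's theorem to the low-frequency part. On any cube of side $h$, the function $g$ is then within $O(h^\nu)$ of a polynomial of degree less than $k$.

Let $\chi(x)$ list the monomials of degree less than $k$ in the rescaled coordinates of the cube, multiplied by a constant so that $\|\chi\|_2\le1$. The polynomial is bounded on the cube. By equivalence of norms, it equals $\vartheta^{\mathsf T}\chi$ with $\|\vartheta\|_2\lesssim1$.

For $l=0,\dots,l_*=\lceil(\log_2T)/(2\nu+d)\rceil$, partition $[0,1]^d$ into cubes of side $h_l=2^{-l}$. For each cube and context, maintain a ridge regression on its stored samples:
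$$\Lambda=I+\sum\chi_s\chi_s^{\mathsf T},\qquad\hat\vartheta=\Lambda^{-1}\sum y_s\chi_s.$$
A new sample in that cube and context is stored exactly when $\|\chi(x_t)\|_{\Lambda^{-1}}>h_l^\nu$. Each stored sample multiplies $\det\Lambda$ by at least $1+h_l^{2\nu}$, and $\log\det\Lambda\lesssim\log T$. Hence each regression stores $O(h_l^{-2\nu}\log T)$ samples.

Storage does not depend on the current noise, so [15, Theorem 1] applies. It states that, with probability at least $1-\delta$, at all times
$$\Big\|\sum\eta_s\chi_s\Big\|_{\Lambda^{-1}}^2\le\log\det\Lambda+2\log(1/\delta).$$
The approximation errors $e_s$ satisfy $\|\sum e_s\chi_s\|_{\Lambda^{-1}}^2\le\sum e_s^2\lesssim\log T$. There are $O(T)$ regressions. So, with probability at least $1-1/T$, all of them satisfy
$$|\hat\vartheta^{\mathsf T}\chi(x)-f(x,c)|\lesssim\sqrt{\log T}\,\big(\|\chi(x)\|_{\Lambda^{-1}}+h_l^\nu\big)$$
at all times and for all $x$ in their cube. We use these intervals at all levels.

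Suppose $l$ is the smallest level that stores sample $t$. Then $W_t(x_t,c_t)\lesssim h_l^\nu\sqrt{\log T}$, by the interval at level $l-1$, or by clipping if $l=0$. Level $l$ stores $O(h_l^{-\nu p}\log T)$ samples in total, since $\nu p=2\nu+d$. A sample that is never stored has $W_t(x_t,c_t)^p\lesssim(\log T)^{p/2}/T$. Summing gives $\Gamma\lesssim(\log T)^{2+p/2}$. ∎

### A.2 Auxiliary lemmas

The first lemma supplies bump functions of the kind used in [16]. The support of a function means the set where it is nonzero.

**Lemma 5.** *There are a constant $H\ge1$, actions $x^0,x^1$, and functions $u,v,v_1:\mathcal X\to[0,1]$ with the following properties.*

1. *The functions $1,u,v,v_1$ have norm at most $H$.*
2. *We have $v=1$ on the support of $u$, $vv_1=0$, $v(x^0)=v_1(x^0)=0$, and $v_1(x^1)=1$.*
3. *For every $\alpha\in[T^{-1/(p-1)},1]$, there are $m\ge\max\{2,A\alpha^{2-p}/H\}$ functions $\phi_j:\mathcal X\to[0,1]$ with disjoint supports in $\{u=1\}$. Each has maximum 1 and satisfies $\|\alpha\phi_j\|\le H$.*

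*Proof.* In (U), pick any two actions $x^0,x^1$. Let $u=v$ be the indicator of the other $K-2$ actions, let the $\phi_j$ be their individual indicators, and let $v_1$ be the indicator of $x^1$. Then $H=2$ works.

In (M), let $x^0=(0,\dots,0)$ and $x^1=(1,\dots,1)$. Choose fixed smooth cutoffs:

- $u=1$ on $[3/8,5/8]^d$, with support in $[1/4,3/4]^d$;
- $v=1$ on $[1/4,3/4]^d$, with support in $[1/8,7/8]^d$;
- $v_1(x^1)=1$, with support in $(7/8,9/8)^d$.

The constant 1 is also the restriction of a smooth cutoff.

Put $h=\alpha^{1/\nu}\in[1/T,1]$ and $s=\lceil hT/32\rceil/T$, so that $h/32\le s\le\min\{2h,1/16\}$. Let $y_1,\dots,y_m$ be the points of $s\mathbb Z^d\cap[7/16,9/16]^d$. They belong to $\mathcal X$, and $m\ge\max\{2,(32h)^{-d}\}$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and support in $(-1/64,1/64)^d$. Set $\phi_j=\phi((\cdot-y_j)/h)$. Scaling the Sobolev norm gives $\|\phi_j\|\lesssim h^{-\nu}=1/\alpha$. Since $h^{-d}=\alpha^{2-p}$, a large enough $H$ works. ∎

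**Hidden shifts.** Label three contexts $+,-,\circ$, with basis vectors $e_+,e_-,e_\circ$. Put
$$\psi=e_+-e_-,\qquad w(r)=\tfrac{1-r}2(e_++e_-)+re_\circ.$$
For $r/C\le\bar r\le r\le1/4$ and an integer $0\le\ell\le T$, define $\mathsf{Env}(r,\bar r,\ell)$ as follows. Draw a uniform $\ell$-subset $S$ of the rounds and independent uniform signs $\xi_t$, and set
$$w_t=w(r),\qquad w_t^*=w(\bar r)+\tfrac18\xi_t\mathbf 1\{t\in S\}\psi.$$
Since $w_t^*(\pm)\ge1/4$, this environment has overlap $C$. Its total shift satisfies
$$\sum_t\epsilon_t\le D\big(2T(r-\bar r)+\ell/4\big). \tag{2}$$

Given a reward function $f_0$, let $\operatorname{loss}(x)$ be the one-round RS regret of $x$ under $f_0$ when $w_t=w(r)$ and $w_t^*=w(\bar r)-\psi/8$. Let $\mathbb E_0$ denote expectation under $f_0$ in $\mathsf{Env}(r,\bar r,0)$, and put
$$Q=\frac1T\,\mathbb E_0\sum_t\operatorname{loss}(x_t).$$
The alternatives to $f_0$ will always be $f_j(x,\cdot)=f_0(x,\cdot)+a\phi_j(x)e_\circ$, for $j=1,\dots,m$.

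**Lemma 6.** *(i) Under $f_0$ in $\mathsf{Env}(r,\bar r,\ell)$, we have $\mathbb ER_T\ge\ell Q/2$.*

*(ii) Let $\lambda,\theta,g>0$, and suppose $\operatorname{loss}\ge\lambda$ on $\{u=1\}$. Suppose also that, under every $f_j$ in $\mathsf{Env}(r,\bar r,0)$, each action with $\operatorname{loss}(x)<\theta$ has one-round regret at least $g$. If*
$$Q\le\theta/4\quad\text{and}\quad4\bar ra^2QT\le\lambda m, \tag{3}$$
*then $\mathbb ER_T\ge gT/2$ under some $f_j$ in $\mathsf{Env}(r,\bar r,0)$.*

*Proof.* (i) Condition on $S$ and $\xi_t$. After averaging over the earlier signs, the contexts before round $t$ are i.i.d. with law $w(\bar r)$. Thus $x_t$ is independent of $(S,\xi_t)$ and has the same law as when $\ell=0$. The event $\{t\in S,\ \xi_t=-1\}$ has probability $\ell/(2T)$, and on it the regret is $\operatorname{loss}(x_t)$. Sum over $t$.

(ii) Let $\mathbb P_j$ be the law of the history under $f_j$. We have $\sum_j\phi_j^2\le\operatorname{loss}/\lambda$, so the chain rule gives
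$$\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\bar ra^2}{2m}\,\mathbb E_0\sum_t\sum_j\phi_j(x_t)^2\le\frac{\bar ra^2QT}{2\lambda m}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $N$ count the rounds with $\operatorname{loss}(x_t)<\theta$. Then $\mathbb E_0N\ge T-QT/\theta\ge3T/4$. Hence $\mathbb E_jN\ge T/2$ for some $j$, and each counted round costs at least $g$. ∎

**Lemma 7.** *If an aspiration rule is not a cap, there is $z$ with $\varphi(z)<z$ and $\varphi'(z)>0$.*

*Proof.* Suppose there is no such $z$. By absolute continuity, $\varphi$ is constant on each component of the open set $\{z:\varphi(z)<z\}$. If this set is empty, $\varphi$ is the cap with $\tau=\infty$.

Otherwise, take a component on which $\varphi=\tau$. It is bounded below by $\tau$. Any finite endpoint $y$ satisfies $y=\varphi(y)=\tau$, so the component is $(\tau,\infty)$. There can be only one such component, and $\varphi$ is a cap. ∎

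### A.3 Proof of Theorem 2

Use the cap at $\tau$ and take $r=\bar r=1/4$. Put $a=16U/T$ and $z=\tau-a/4$. Take the bumps of Lemma 5 at $\alpha=a/b\in[T^{-1/p},1]$, and let
$$f_0(x,\cdot)=z+4b\,v(x)\psi.$$
Here and below, a scalar stands for a constant vector. The norms of $f_0$ and the $f_j$ are at most $H(|\tau|+6b)\le B$.

Under $f_0$, the action $x^0$ has constant reward $z=\tau-4U/T$. So $\tau_t=z$, $\kappa_t=0$, and $R_T$ is the lenient regret at level $z$. Also $\operatorname{loss}=bv$.

Under $f_j$, we have $Z_t=z+a/4=\tau$, so the learner's guarantee applies in $\mathsf{Env}(1/4,1/4,0)$. An action with $v(x)<1$ has $\phi_j(x)=0$ and regret $a/4$.

Apply Lemma 6(ii) with $\lambda=\theta=b$ and $g=a/4$. Its conclusion would give regret at least $2U$, so (3) must fail. Therefore
$$Q>\min\Big\{\frac b4,\frac{bm}{a^2T}\Big\}\gtrsim\frac{AT^{p-1}}{U^p},$$
where we used $m\ge A\alpha^{2-p}/H$ and $AT^{p-1}\le U^p$.

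Now apply Lemma 6(i) with $\ell=\lfloor E/D\rfloor\ge E/(2D)$. Every realization of $(S,\xi)$ has overlap 2 and, by (2), total shift at most $E$. Some realization has expected regret at least $\ell Q/2$. ∎

### A.4 Proof of Theorem 3

Write $W_{t,j}=W_t(x_{t,j},\cdot)$. Powers and positive parts of vectors are taken coordinatewise. Define
$$I_t=\sum_j\pi_j\langle w_t^*,W_{t,j}^p\rangle,\qquad o_t=(w_t-w_t^*)^+.$$
The quantity $I_t$ is the conditional expectation of $W_t(x_t,c_t)^p$ given the past and $(w_t,w_t^*)$. Hence $\mathbb E\sum_tI_t\le\Gamma$. Since $2^{-j-1}\le\pi_j\le2^{-j}$ and $q/2<2^{-J}\le q$, every $j$ satisfies
$$\langle w_t^*,W_{t,j}^p\rangle\le2^{j+1}I_t,\qquad\langle w_t^*,W_{t,j}\rangle\le(4I_t/q)^{1/p}. \tag{4}$$
Also $\|o_t\|_1\le D\epsilon_t/2$, and $o_t\le Cw_t^*$ when $C<\infty$.

Suppose the band contains $f$. Then $\underline\tau_t\le\tau_t$ and $\hat\kappa_t\le\kappa_t$ by monotonicity. Steps 2 and 3 of the algorithm give
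$$\langle w_t^*,\mathrm{ucb}_{x_{t,j}}^t\rangle\ge\underline\tau_t-(\hat\kappa_t+s_j)\epsilon_t.$$
So the regret in round $t$ is at most
$$G_t+s_{j_t}\epsilon_t+(4I_t/q)^{1/p},\quad\text{where }G_t=\big(\tau_t-\underline\tau_t-(\kappa_t-\hat\kappa_t)\epsilon_t\big)^+. \tag{5}$$
We now find $V_t\in[0,2B]^n$ such that
$$G_t\le s_0\epsilon_t+(4I_t/q)^{1/p}+\langle o_t,V_t\rangle \tag{6}$$
and, when $C<\infty$,
$$\langle o_t,V_t^{p_\varphi}\rangle\lesssim CI_t/q. \tag{7}$$

**Rules other than caps.** Take $V_t=W_{t,J}$. The action $x_{t,J}$ maximizes $\langle w_t,\mathrm{ucb}_x^t\rangle$, and $\varphi$ is 1-Lipschitz. Thus
$$G_t\le Z_t-\underline Z_t\le\langle w_t,W_{t,J}\rangle.$$
Both (6) and (7) follow from (4) and $w_t\le w_t^*+o_t$.

**Caps.** Let $i$ be the least index with $\kappa_t\le\hat\kappa_t+s_i$. It exists because $\kappa_t\le DB=s_J$. By minimality, $\kappa_t-\hat\kappa_t\ge(s_i-s_0)/2$. Take
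$$V_t=(W_{t,i}-B2^{i-J})^+.$$
Then $V_t^{p-1}\le W_{t,i}^p/(B2^{i-J})$. By (4),
$$\langle o_t,V_t^{p-1}\rangle\le\frac{C2^{i+1}I_t}{B2^{i-J}}\le\frac{4CI_t}{Bq},$$
which proves (7).

For (6), we may assume $G_t>0$. Then $\underline\tau_t<\tau_t\le\tau$, so
$$\underline\tau_t=\underline Z_t\ge\langle w_t,\mathrm{lcb}_{x_{t,i}}^t\rangle.$$
On the other hand,
$$\tau_t\le\max_xL_t(f_x,\kappa_t)\le L_t(\mathrm{ucb}_{x_{t,i}}^t,\hat\kappa_t+s_i)\le\langle w_t,\mathrm{ucb}_{x_{t,i}}^t\rangle.$$
Hence $\tau_t-\underline\tau_t\le\langle w_t^*+o_t,W_{t,i}\rangle$. Since $s_i\epsilon_t/2\ge B2^{i-J}\|o_t\|_1$, we obtain
$$G_t\le s_0\epsilon_t/2+\langle w_t^*,W_{t,i}\rangle+\langle o_t,W_{t,i}-B2^{i-J}\rangle,$$
which implies (6).

**Summation.** We have $s_0\le DBq$ and $\sum_j\pi_js_j\le(J+1)DBq$. The draw $j_t$ is independent of $\epsilon_t$, so the allowance terms in (5) and (6) contribute $O(qE\log(2/q))$ in expectation. Jensen's inequality gives
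$$\mathbb E\sum_t(I_t/q)^{1/p}\le T\big(\Gamma/(qT)\big)^{1/p}.$$
Next, $\sum_t\|o_t\|_1\le DE$. Hölder's inequality with (7), together with $V_t\le2B$, gives
$$\mathbb E\sum_t\langle o_t,V_t\rangle\lesssim\min\big\{E,\ E^{1-1/p_\varphi}(C\Gamma/q)^{1/p_\varphi}\big\}.$$
Finally, $R_T\le2BT$ always. This justifies the minimum in the second term of $\Phi_q$. It also bounds the contribution of band failure by $2B$, which that term absorbs. Lemma 1 gives the last assertion. ∎

### A.5 Proof of Theorem 4

**Constants.** If $\varphi$ is a cap, choose $z<\tau$. Otherwise take $z$ from Lemma 7. Put
$$\tau_0=\varphi(z),\qquad\mu=z-\tau_0,\qquad B_0=H(|\tau_0|+5\mu).$$
For a standard rule we can arrange $B_0<B$ for any $B>0$: take $z=0$ for the cap and a small $z>0$ for the percentage.

Choose $b,\rho\in(0,1]$ such that $B_0+7Hb\le B$ and
$$\varphi(z+s)\ge\tau_0+\rho s\quad\text{for }0\le s\le b.$$
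For a cap, take $\rho=1$, and note that $\mu=0$. For other rules, also require $b\le\mu$. Put $\zeta=\rho/(4D^2)$.

Each construction below takes the bumps at a specified $\alpha$ and sets $a=b\alpha/(8H)$. All resulting functions have norm at most $B_0+7Hb$, so they belong to $\mathcal F$.

**The learner's parameter.** Define
$$q=\min_{1\le\ell\le T}\frac{\mathcal R(D\ell)}{\ell},$$
and let $\ell_*$ attain the minimum. If $T(r-\bar r)\le\ell_*/4$, then $\mathsf{Env}(r,\bar r,\ell_*)$ has total shift at most $D\ell_*$ by (2). Lemma 6(i) therefore gives
$$Q\le2q\quad\text{whenever }f_0\in\mathcal F\text{ and }T(r-\bar r)\le\ell_*/4. \tag{8}$$
In Steps 1–3 we assume $q\le b/8$ and prove (b).

**Step 1: regret without shift.** Take $r=\bar r=1/4$ and $\alpha=\min\{1,(A/(qT))^{1/p}\}$, with $\alpha=1$ if $q=0$. Let
$$f_0(x,\cdot)=\tau_0+\mu u(x)+4(\mu+b)v(x)\psi.$$
Then $Z_t=z$. The action $x^0$ has constant reward $\tau_0$, so $\kappa_t=0$. Since $u\le v$, we have $\operatorname{loss}=(\mu+b)v-\mu u\ge bv$.

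Under $f_j$, we have $Z_t=z+a/4$ and $\tau_t\ge\tau_0+\rho a/4$. An action with $\operatorname{loss}(x)<b$ has $u(x)=\phi_j(x)=0$, so its mean reward is $\tau_0$.

Use Lemma 6(ii) with $\lambda=\theta=b$ and $g=\rho a/4$. By (8), $Q\le b/4$ and
$$4\bar ra^2QT\le2a^2qT\le b\alpha^2qT/H\le bA\alpha^{2-p}/H\le bm.$$
Thus (3) holds, and
$$\mathcal R(0)\gtrsim T\min\{1,(A/(qT))^{1/p}\}. \tag{9}$$
If $q<1/T$, this gives $\mathcal R(0)\gtrsim T$, so (b) holds with parameter $1/T$. Assume from now on that $q\ge1/T$.

**Step 2: the overlap term.** Let $\alpha_\ell=\min\{1,(CA/(q\ell))^{1/p_\varphi}\}$, which lies in $[T^{-1/(p-1)},1]$. We claim that
$$\mathcal R(D\ell)\gtrsim\ell\alpha_\ell\quad\text{for }1\le\ell\le T. \tag{10}$$
It suffices to treat $\ell\le\ell_*$. Indeed, for $\ell>\ell_*$ we then have
$$\mathcal R(D\ell)/\ell\ge\mathcal R(D\ell_*)/\ell_*\gtrsim\alpha_{\ell_*}\ge\alpha_\ell.$$

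Fix $\ell\le\ell_*$ and set
$$\alpha=\alpha_\ell,\qquad r=\frac{\zeta\ell}{8T},\qquad\bar r=\frac rC,\qquad\theta=\frac{\zeta a}{32},\qquad g=\frac{\rho ra}4.$$
If $q>\theta/8$, then (10) follows from $\mathcal R(D\ell)\ge q\ell$. Otherwise (8) gives
$$Q\le\theta/4,\qquad4\bar ra^2QT\le\zeta a^2q\ell/C. \tag{11}$$
In $\mathsf{Env}(r,\bar r,0)$ we have $\epsilon_t\le2Dr$, so the total shift is at most $D\ell$. Since $gT\gtrsim\ell\alpha$, it remains to verify the other hypotheses of Lemma 6(ii).

Both cases below use the following observation. If some action has reward vector $\tau_t+\zeta a\psi$, then $\kappa_t\le D\zeta a$, because $\langle w_t,\psi\rangle=0$ and $\|\psi\|_\infty=1$. Consequently,
$$\kappa_t\epsilon_t\le2D^2\zeta ar=\rho ra/2. \tag{12}$$

*Case 1: $\varphi$ is not a cap.* Put $\delta=\varphi(z+ra)-\tau_0\in[\rho ra,ra]$, and let
$$f_0(x,\cdot)=\tau_0+\mu u(x)+4(\mu+b)v(x)\psi+v_1(x)(\delta+\zeta a\psi).$$
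Since $\delta\le\mu$ and $uv_1=0$, we still have $Z_t=z$ and $\kappa_t=0$. As $r\le\zeta/8$,
$$\operatorname{loss}\ge bv+(\zeta a/4-\delta)v_1\ge bv+\zeta av_1/8.$$
We take $\lambda=b$.

Under $f_j$, we have $Z_t=z+ra$ and $\tau_t=\tau_0+\delta$. The action $x^1$ has reward vector $\tau_t+\zeta a\psi$. By (12), the benchmark $\tau_t-\kappa_t\epsilon_t$ is at least $\tau_0+\delta/2$.

An action with $\operatorname{loss}(x)<\theta$ has $v(x)<1$ and $v_1(x)<1/4$. In particular $u(x)=\phi_j(x)=0$. Its mean reward under $w(\bar r)$ is at most $\tau_0+\delta/4$, so its regret is at least $\delta/4\ge g$.

Finally, $\alpha^pq\ell/C\le A$ gives
$$\zeta a^2q\ell/C\le bA\alpha^{2-p}/H\le\lambda m.$$
Together with (11), this proves (3).

*Case 2: $\varphi$ is a cap.* Let
$$f_0(x,\cdot)=z+a\,u(x)(r-e_\circ+\zeta\psi).$$
Every action has mean $z$ under $w(r)$, and $x^0$ has constant reward. So $\tau_t=z$, $\kappa_t=0$, and
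$$\operatorname{loss}=au(\zeta/4-r+\bar r)\ge\zeta au/8.$$
We take $\lambda=\zeta a/8$.

Under $f_j$, we have $\tau_t=Z_t=z+ra$. An action with $\phi_j(x)=1$ has reward vector $z+ra+\zeta a\psi$. By (12), the benchmark is at least $z+ra/2$.

An action with $\operatorname{loss}(x)<\theta$ has $u(x)<1/4$, and hence $\phi_j(x)=0$. Its mean reward under $w(\bar r)$ is at most $z+ra/4$, so its regret is at least $g$.

This time $\alpha^{p-1}q\ell/C\le A$, and so
$$\frac{\zeta a^2q\ell}{C}\le\frac{\zeta a}{8H}\cdot\frac{\alpha q\ell}{C}\le\frac{\zeta a}{8H}A\alpha^{2-p}\le\lambda m.$$
Again (3) holds. This proves (10) in both cases.

**Step 3: combining the terms.** For $E\in[D,T]$, take $\ell=\lfloor E/D\rfloor\in[E/(2D),E]$. The profile is nondecreasing. Hence the definition of $q$, (9) and (10) show that $\mathcal R(E)$ is at least a constant times each term of $\Phi_q(E;A)$. For $E<D$, the first and third terms sum to at most $2D$ and the second is at least 1, so (9) suffices. This proves (b).

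**Step 4: the case $q>b/8$.** Here $\mathcal R(E)\ge q\lfloor E/D\rfloor$ for $E\in[D,T]$, which gives (a).

For a standard rule we show that (b) holds too. Take $f_0=0$, $r=\bar r=1/4$, no hidden shift, and $\alpha=(A/T)^{1/p}$. Since $\sum_j\phi_j^2\le1$, the chain rule gives
$$\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{a^2T}{8m}\le\frac18.$$
Let $N_j$ count the plays outside the support of $\phi_j$. The supports are disjoint and $m\ge2$, so $\frac1m\sum_j\mathbb E_0N_j\ge T/2$. By Pinsker's inequality, $\mathbb E_jN_j\ge T/4$ for some $j$.

Under $f_j$, each such play costs $\varphi(a/4)\gtrsim a$. Therefore $\mathcal R(0)\gtrsim T(A/T)^{1/p}$. Combining this with (a),
$$\mathcal R(E)\gtrsim E+T(A/T)^{1/p}\ge\tfrac12\Phi_1(E;A)\quad\text{for all }E\in[0,T].\qquad∎$$

### A.6 Proofs of Corollaries 1 and 2

By Theorems 3 and 4, the minimax regret equals $\min_{q\in[1/T,1]}\Phi_q(E;A)$ up to logarithmic factors. If $E=0$, take $q=1$. Otherwise put
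$$q_1=(AT^{p-1}/E^p)^{1/(p+1)},\qquad q_2=\min\{1,(CA/E)^{1/(p_\varphi+1)}\}.$$
Since $A,E\le T$, we have $q_1E\le T$.

The first term of $\Phi_q$ increases in $q$, and the other two are nonincreasing. Comparing $q$ with $q_1$ and with $q_2$ shows that $\Phi_q\ge q_1E$ and $\Phi_q\ge q_2E$. Also $\Phi_q\ge T(A/T)^{1/p}$. These are the three terms of Corollary 1. The choice $q=\max\{\min\{1,q_1\},q_2\}\ge1/T$ attains their sum up to a constant.

Corollary 2 is immediate in case (a) of Theorem 4. In case (b), if $qT\le A$, then $\mathcal R(E)\gtrsim T\ge E$. Otherwise $U\gtrsim T(A/(qT))^{1/p}$, so $q\gtrsim AT^{p-1}/U^p$. The claim follows from $\mathcal R(E)\gtrsim qE$. ∎
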